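# The Breakdown Point of Semidefinite Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel clustering is often applied to contaminated data. Yan and Sarkar showed that a semidefinite relaxation (SDP) of kernel $k$-means misclassifies $O(m/\gamma)$ of $n$ points in $\mathbb R^p$ when $m$ of them are arbitrary outliers and the kernel separation satisfies $\gamma\gtrsim\sqrt{\log n/p}$. We prove that the same algorithm is far more robust. For a bounded number of clusters it makes $O(m)$ errors under their hypothesis whenever $p\le n$. In any dimension it remains consistent for $m\ll n\min\{1,\gamma\sqrt{\min(n,p)}\}$, a gain of up to $\sqrt{\min(n,p)}$ over their range $m\ll n\gamma$. For two Gaussian clusters we prove that this is the breakdown point of the SDP, and that kernel SVD fails as soon as $m\gg 1+n\gamma$. The guarantee extends to much smaller separations, at the price of an exponentially small error term. Without outliers, the SDP reaches the information-theoretic cutoff for exact recovery.

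## 1 Introduction

Kernel $k$-means groups data by their images in a feature space. Its objective is hard to optimize, so one usually solves a spectral or a semidefinite relaxation. Yan and Sarkar [17] analyzed both on a high-dimensional sub-gaussian mixture with arbitrary outliers. Their bound for the SDP is $O(m/\gamma)$ misclassified points. The separation $\gamma$ tends to zero in the interesting high-dimensional regimes, so this bound allows each outlier to corrupt many inliers.

The outlier-free theory has since become precise. For the linear kernel, Fei and Chen [7] and Giraud and Verzelen [8] obtain exponentially small errors for SDP relaxations, and Chen and Yang [5] extend such bounds to data in a Hilbert space. Ndaoud [13] and Chen and Yang [4] locate the cutoff for exact recovery. For a nonlinear kernel, Vankadara and Ghoshdastidar [15] show that the SDP of [17] achieves partial recovery near the spectral threshold when $n\asymp p$. Kernel spectral methods are treated in [3, 12]. None of these results allows arbitrary outliers.

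Later work on outliers has changed the algorithm. Srivastava, Sarkar and Hanasusanto [14] round the entries of the kernel matrix. Jana and coauthors [10, 11] robustify Lloyd's iteration; in the scaling used here, the sub-gaussian guarantee of [10] needs the centers to stay a constant distance apart. Methods based on list-decodable mean estimation, such as [6], tolerate outliers at a dimension-free separation of the means when the sample size exceeds the dimension. For the kernel SDP itself, we know of no improvement on $m/\gamma$ and no lower bound.

This paper determines how many outliers the kernel SDP withstands. The usual analysis compares the optimizer with the true clustering matrix and pays for every entry that touches an outlier. We compare it with a repaired copy of itself, which treats the outliers as the optimizer does. The outliers then matter only through their correlation with the noise of the inliers. The resulting bound needs neither $n\ge p$ nor distinct means, and an explicit placement of outliers attains it. We also prove that the SDP is more robust than kernel SVD, which [17] suggested on the basis of upper bounds and experiments.

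Section 2 gives the model and the algorithms, and Section 3 the results. Section 4 proves the theorems. The supporting lemmas are proved in the appendix.

## 2 Problem Setup

The observations $Y_1,\dots,Y_n$ consist of a set $\mathcal O$ of $m\le n/2$ outliers and a set $\mathcal I$ of inliers. The inliers form $r\ge2$ clusters $C_1,\dots,C_r$ of size $s=(n-m)/r\ge2$, and we write $z_i=k$ for $i\in C_k$. They are independent, and identically distributed within each cluster. The outliers may be chosen after the inliers have been seen.

As in [17], $N=n/r$ is an integer. We add $m/r$ outliers to each cluster in any way, and let $X_0$ be the 0–1 co-membership matrix of the resulting partition.

The kernel matrix is $K_{ij}=\langle\phi_i,\phi_j\rangle$. Here $\phi_i=\phi(Y_i)$, and $\phi$ is the canonical feature map into a separable reproducing kernel Hilbert space $\mathcal H$. For $i\in C_k$ put $\theta_k=\mathbb E\phi_i$ and $\xi_i=\phi_i-\theta_k$.

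**Assumption 1.** We have $\|\phi(y)\|\le1$ for all $y$, and $\mathbb E e^{\langle g,\xi_i\rangle}\le e^{\nu^2\|g\|^2/2}$ for all $g\in\mathcal H$ and $i\in\mathcal I$.

We measure separation by half the squared maximum mean discrepancy [9], and define a signal-to-noise ratio $S$:
$$
\gamma_{k\ell}=\tfrac12\|\theta_k-\theta_\ell\|^2,\qquad \gamma=\min_{k\ne\ell}\gamma_{k\ell},\qquad \gamma_{\max}=\max_{k\ne\ell}\gamma_{k\ell},\qquad S=\frac{\gamma^2}{\nu^2(\gamma+1/s)} .
$$

The main example is the model of [17], which we call **model (M)**. The kernel is $e^{-\eta\|x-y\|^2}$ with $\eta>0$ fixed, and $Y_i=\mu_k+W_i/\sqrt p\in\mathbb R^p$ for $i\in C_k$. For a constant $b_0\ge\max_k\sigma_k$, all unit vectors $x$ and all $2\le j\le 2p$, we assume
$$
\|\langle W_i,x\rangle\|_{L_j}\le b_0\sqrt j,\qquad \big\|\,\|W_i\|^2-\sigma_k^2p\,\big\|_{L_j}\le b_0\sqrt{jp}. \tag{1}
$$
By Bernstein's inequality, (1) holds when $W_i$ has independent centered sub-gaussian coordinates of variance $\sigma_k^2$. This is the case covered by the concentration proof in [17]. With $d_{k\ell}=\|\mu_k-\mu_\ell\|$, the separation used there is
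$$
\gamma_{\rm YS}=\min_{k\neq\ell}\big\{e^{-2\eta\sigma_k^2}-e^{-\eta(d_{k\ell}^2+\sigma_k^2+\sigma_\ell^2)}\big\}.
$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ the entrywise $\ell_1$ norm. We write $\mathbf 1_k$ for the indicator of $C_k$, $J$ for an all-ones matrix, and $q=\min(n,p)$. The constants $c,C>0$ may change from line to line. They are absolute under Assumption 1, and may depend on $\eta$ and $b_0$ in model (M).

### 2.1 Two kernel clustering algorithms

**SDP relaxation.** Let $\hat X$ be any solution of the following program, taken from [2, 17]:
$$
\max\ \langle K,X\rangle\quad\text{subject to}\quad X\succeq0,\ \ X\ge0,\ \ X\mathbf 1=N\mathbf 1,\ \ \operatorname{diag}(X)=\mathbf 1. \tag{SDP-1}
$$
Labels are obtained by running $k$-means on the rows of the $r$ leading eigenvectors of $\hat X$.

**Kernel SVD.** The same $k$-means step is applied to the $r$ leading eigenvectors of $K$.

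A constant-factor approximation to $k$-means changes only the constants below. We write $\mathrm{err}_{\rm sdp}$ and $\mathrm{err}_{\rm ksvd}$ for the numbers of misclassified inliers, minimized over relabelings.

## 3 Main results

We begin with concentration. The analysis in [17] controls the entries of $K$. We need control of the feature vectors in every direction.

**Theorem 1.** *In model (M), Assumption 1 holds with $\nu=C/\sqrt p$. Moreover $|\sqrt{\gamma_{k\ell}}-\sqrt{\tilde\gamma_{k\ell}}|\le C/\sqrt p$, where*
$$
\tilde\gamma_{k\ell}=\tfrac12\big(e^{-2\eta\sigma_k^2}+e^{-2\eta\sigma_\ell^2}\big)-e^{-\eta(d_{k\ell}^2+\sigma_k^2+\sigma_\ell^2)}\ \asymp\ \min(1,d_{k\ell}^2)+(\sigma_k^2-\sigma_\ell^2)^2 .
$$

In model (M) we always use this value of $\nu$. Since $\tilde\gamma_{k\ell}\ge\gamma_{\rm YS}$, we have $\gamma\ge\gamma_{\rm YS}/2$ whenever $\gamma_{\rm YS}\ge C/p$.

Our main theorem is stated in terms of
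$$
\beta=\min\Big\{\frac{m\min(m,s)\,(1+n\nu^2)}{\gamma^2s^2},\ \frac m\gamma\Big\},\qquad \kappa=1+\frac{\min\{\gamma_{\max},\,\nu\sqrt{\log n}\}}{\gamma}.
$$

**Theorem 2.** *Let Assumption 1 hold. Each bound below holds simultaneously for all placements of the outliers, all solutions $\hat X$ and all choices of $X_0$.*

*(a) If $\gamma\ge C\nu\sqrt{\log n}$, then with probability at least $1-Ce^{-s}-1/n$,*
$$
\mathrm{err}_{\rm sdp}+\frac rn\|\hat X-X_0\|_1\le C(m+\beta).
$$

*(b) If $S\ge Cr$, then with probability at least $1-Ce^{-s}-2/n-e^{-cS}$,*
$$
\mathrm{err}_{\rm sdp}+\frac rn\|\hat X-X_0\|_1\le C\big(ne^{-cS}+\kappa m+\beta\big).
$$
*If also $S\ge C\log n$, the term $ne^{-cS}$ can be deleted.*

Theorems 2 and 4 of [17] bound the same left side by $O_P(m/\gamma_{\rm YS})$. Their concentration bound holds with high probability and beats the separation when $\gamma_{\rm YS}\ge C\sqrt{\log n/p}$. Part (a) contains that result, because $\beta\le m/\gamma$. In model (M) we also have $\beta\le Cmr/(\gamma^2q)$, so the factor $1/\gamma$ typically disappears.

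**Corollary 1.** *In model (M), suppose that $\gamma_{\rm YS}\ge C\sqrt{\log n/p}$ and $\gamma_{\rm YS}^2\ge r/q$. The second condition follows from the first if $p\le n$ and $r\le\log n$. Then with probability at least $1-Ce^{-s}-1/n$,*
$$
\mathrm{err}_{\rm sdp}\le Cm,\qquad \|\hat X-X_0\|_1\le Cmn/r .
$$

**Remark 1.** In model (M), part (b) needs only $\gamma\gtrsim r/p+r/\sqrt{np}$. For bounded $r$ this is below the requirement of [17] by a factor $\sqrt{q\log n}$. For equal variances and $d_{k\ell}\lesssim1$, the condition and the exponent match those obtained in [8] for the linear kernel without outliers. The factor $\kappa$ is bounded when the pairwise separations are comparable, and in particular when $r=2$. The condition $d_{k\ell}^2>|\sigma_k^2-\sigma_\ell^2|$ of [17] is not needed, so clusters may even share a center.

We next show that the outlier terms are sharp. Consider model (M) with $r=2$, $W_i\sim\mathcal N(0,I_p)$ and $\mu_1=-\mu_2=(d/2,0,\dots,0)$. Put
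$$
\rho=\frac{m}{n\gamma\sqrt{\min(n,p)}} .
$$

**Theorem 3.** *In this two-cluster model let $n,p,S\to\infty$ and $d\to0$, with $s$ and $m\ge2$ even.*

*(a) If $S\ge C\log n$, then for large $n$, with probability at least $0.9$,*
$$
\sup_{\text{outliers},\,X_0}\|\hat X-X_0\|_1\ \asymp\ n^2\min\Big\{1,\ \frac mn+\rho^2\Big\}.
$$

*(b) If $m/n\to0$ and $\rho\to0$, then $\mathrm{err}_{\rm sdp}=o_P(n)$ uniformly over the outliers. If $\rho\to\infty$, the outliers can be placed so that $\mathrm{err}_{\rm sdp}/(n-m)\to1/2$ in probability.*

*(c) If $m/(1+n\gamma)\to\infty$, the outliers can be placed so that $\mathrm{err}_{\rm ksvd}/(n-m)\to1/2$ in probability.*

**Remark 2.** Take $p=n$, and let $\gamma$ be a large multiple of $\sqrt{\log n/n}$. For $m\gg\sqrt{n\log n}$ the bound of [17] is vacuous, and kernel SVD can be forced to the error rate of random guessing. The SDP remains consistent for every $m=o(n)$. The lower bounds in Theorem 3 concern these two algorithms and are not minimax statements.

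Finally, in the absence of outliers the Gaussian kernel loses nothing, even in the constant.

**Theorem 4.** *In model (M) let $m=0$, $W_i\sim\mathcal N(0,I_p)$, $r=o(\log n)$ and $p/\log n\to\infty$. Suppose that for a fixed $\alpha>0$,*
$$
\min_{k\ne\ell}d_{k\ell}^2\ge(1+\alpha)d_*^2,\qquad d_*^2=\frac{4\log n}{p}\Big(1+\sqrt{1+\frac{rp}{n\log n}}\Big).
$$
*Then $X_0$ is the unique solution of (SDP-1) with probability tending to one.*

Chen and Yang [4] attain this cutoff with the linear kernel. Their Theorem 2.3 shows that at $(1-\alpha)d_*^2$, with $r\le\log n$, no estimator achieves exact recovery uniformly over mixtures with nearly equal cluster sizes.

## 4 Proof of the main results

### 4.1 Proof of Theorem 1

Fix $i\in C_k$ and $g\in\mathcal H$ with $\|g\|\le1$, and let $\varepsilon=W_i/\sqrt p$. We claim that for every even $j$,
$$
\big\|g(Y_i)-e^{-\eta\sigma_k^2}g(\mu_k)\big\|_{L_j}\le C\sqrt{j/p}. \tag{2}
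$$
Since $|g|\le1$ pointwise, we may assume $j\le p$.

The Gaussian kernel is translation invariant, and it has the feature map $y\mapsto(e^{-\eta\|y\|^2},\sqrt{2\eta}\,e^{-\eta\|y\|^2}y,\Phi(y))$. With $x=2\eta\langle y,y'\rangle$, the last component satisfies
$$
0\le\langle\Phi(y),\Phi(y')\rangle=e^{-\eta\|y\|^2-\eta\|y'\|^2}(e^x-1-x)\le x^2 .
$$
The final inequality uses $e^x-1-x\le x^2e^{|x|}$ and $|x|\le\eta\|y\|^2+\eta\|y'\|^2$. Hence there are $g_1,g_2$ of norm at most one with
$$
g(Y_i)=e^{-\eta\|\varepsilon\|^2}g(\mu_k)+\sqrt{2\eta}\,e^{-\eta\|\varepsilon\|^2}\langle g_1,\varepsilon\rangle+\langle g_2,\Phi(\varepsilon)\rangle .
$$
By (1), the first term is within $C\sqrt{j/p}$ of $e^{-\eta\sigma_k^2}g(\mu_k)$ in $L_j$, and the second has $L_j$ norm at most $C\sqrt{j/p}$. For the third, let $\varepsilon'$ be an independent copy of $\varepsilon$. Then
$$
\mathbb E\langle g_2,\Phi(\varepsilon)\rangle^j\le\|\mathbb E\,\Phi(\varepsilon)^{\otimes j}\|=\big(\mathbb E\langle\Phi(\varepsilon),\Phi(\varepsilon')\rangle^j\big)^{1/2}\le\|2\eta\langle\varepsilon,\varepsilon'\rangle\|_{L_{2j}}^j .
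$$
Conditioning on $\varepsilon'$ and using (1) bounds the last norm by $C\sqrt{j/p}$. This proves (2).

Centering (2) gives Assumption 1, by fact (F4) of Appendix A. Taking $j=2$ and the supremum over $g$ gives $\|\theta_k-e^{-\eta\sigma_k^2}\phi(\mu_k)\|\le C/\sqrt p$. It remains to note that
$$
2\tilde\gamma_{k\ell}=\big\|e^{-\eta\sigma_k^2}\phi(\mu_k)-e^{-\eta\sigma_\ell^2}\phi(\mu_\ell)\big\|^2=(e^{-\eta\sigma_k^2}-e^{-\eta\sigma_\ell^2})^2+2e^{-\eta(\sigma_k^2+\sigma_\ell^2)}(1-e^{-\eta d_{k\ell}^2}).\qquad\square
$$

### 4.2 Proof of Theorem 2

Write $X=\hat X$. Its entries lie in $[0,1]$. Let $Q_k=\operatorname{diag}(\mathbf 1_k)-\mathbf 1_k\mathbf 1_k^T/s$ and $Q=\sum_kQ_k$, and set
$$
G_{k\ell}=\frac{\mathbf 1_k^TX\mathbf 1_\ell}{s^2},\qquad T_k=\operatorname{tr}(Q_kX)=s(1-G_{kk}),\qquad T=\sum_kT_k .
$$
Sums over $k\ne\ell$ run over ordered pairs. We have
$$
\|X-X_0\|_1\le2sT+4mN,\qquad \Big|s\sum_{k\ne\ell}G_{k\ell}-T\Big|\le m. \tag{3}
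$$
For the first bound, equal row sums give $\|X-X_0\|_1=2\sum_{(X_0)_{ij}=1}(1-X_{ij})$. Inlier pairs contribute $sT$ to this sum, and there are at most $2mN$ other pairs. For the second, adding up the inlier rows gives $s\sum_{k\neq\ell}G_{k\ell}=T+m-s^{-1}\sum_{i\in\mathcal I,o\in\mathcal O}X_{io}$, and the last sum lies in $[0,mN]\subset[0,2ms]$.

It therefore suffices to bound $T$. We do so by repairing $X$ in two steps. First we average it over permutations within clusters, which gives
$$
\bar X=(I-Q)X(I-Q)+\sum_k\frac{T_k}{s-1}Q_k .
$$
Then we move almost all between-cluster mass into the clusters by adding a graph Laplacian. Let $B_{k\ell}$ be the average of $K_{ij}$ over $i\in C_k$, $j\in C_\ell$, $i\ne j$, and put $\hat\gamma_{k\ell}=(B_{kk}+B_{\ell\ell})/2-B_{k\ell}$.

**Lemma 1 (repair).** *There are symmetric weights $0\le w_{k\ell}\le G_{k\ell}$, $k\neq\ell$, such that*
$$
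s\sum_{k\ne\ell}(G_{k\ell}-w_{k\ell})\le2m,\qquad s^2\sum_{k\ne\ell}w_{k\ell}\hat\gamma_{k\ell}\le\langle K,X-\bar X\rangle .
$$
*In particular, $s\sum_{k\ne\ell}w_{k\ell}\ge T-3m$ by (3).*

The quantity $\langle K,X-\bar X\rangle$ would vanish if the inliers were noiseless, whatever the outliers. To bound it, let $H$ be the $\mathcal I\times\mathcal I$ matrix with zero diagonal and $H_{ij}=\langle\xi_i,\xi_j\rangle$ for $i\ne j$. Let $\bar\xi_k$ be the average of $\xi_i$ over $C_k$. For $i\in C_k$ define
$$
U_{i\ell}=\langle\xi_i,\theta_\ell\rangle+\frac1s\sum_{j\in C_\ell}H_{ij},\qquad u_{i\ell}=U_{i\ell}-\frac1s\sum_{j\in C_k}U_{j\ell},\qquad u_i=u_{ik},\qquad e_{i\ell}=u_{i\ell}-u_i .
$$
Let $u=(u_i)_{i\in\mathcal I}$ and $\delta_K=\max_{i\ne j\in\mathcal I}|K_{ij}-\mathbb EK_{ij}|$. All these quantities depend only on the inliers.

**Lemma 2 (noise).** *With $\Psi=C\min\big\{\sqrt{(1+\|H\|+\|u\|^2)\,m\min(m,s)\,T},\ ms\big\}$, we have*
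$$
\langle K,X-\bar X\rangle\le2\delta_Ks(2T+m)+\Psi, \tag{4}
$$
$$
\langle K,X-\bar X\rangle\le\sum_{k\ne\ell}\ \sum_{i\in C_k,\,j\in C_\ell}(e_{i\ell}+e_{jk})X_{ij}+2\|H\|T+\Psi . \tag{5}
$$

**Lemma 3 (concentration).** *Let Assumption 1 hold.*

*(i) For $i\in C_k$ and $\ell\neq k$, the variable $e_{i\ell}$ is $\varsigma_{k\ell}$-sub-gaussian, where $\varsigma_{k\ell}=C\nu\sqrt{\gamma_{k\ell}+1/s}$.*

*(ii) A fixed $j\times j$ principal submatrix of $H$ has norm at most $C(\nu\sqrt j+\nu^2j)$ with probability at least $1-e^{-j}$.*

*(iii) With probability at least $1-Ce^{-s}$, we have $\|H\|+\|u\|^2\le C(1+n\nu^2)$ and, if $S\ge r$,*
$$
\|H\|\le C\gamma s\sqrt{r/S},\qquad |\langle\bar\xi_k,\theta_k-\theta_\ell\rangle|+|\hat\gamma_{k\ell}-\gamma_{k\ell}|\le C\gamma_{k\ell}\sqrt{r/S}\quad\text{for all }k\neq\ell .
$$

**Lemma 4 (rounding).** *Let $X_*$ be the matrix of any partition into $r$ classes of size $N$. After relabeling, the labels computed from $X$ differ from that partition at no more than $C\|X-X_*\|_1/N$ points.*

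We work on the event of Lemma 3(iii). By the inequality $2ab\le a^2+b^2$, any fixed multiple of $\Psi/(\gamma s)$ is at most $T/2+C\beta$.

*Part (a).* For distinct inliers $i,j$, the variable $K_{ij}-\mathbb EK_{ij}=\langle\xi_i,\phi_j\rangle+\langle\theta_{z_i},\xi_j\rangle$ is $\sqrt2\nu$-sub-gaussian. So $\delta_K\le4\nu\sqrt{\log n}\le\gamma/10$ with probability at least $1-1/n$. Then $\hat\gamma_{k\ell}\ge0.8\gamma$, and Lemma 1 with (4) gives
$$
0.8\gamma s(T-3m)\le0.2\gamma s(2T+m)+\Psi .
$$
Hence $T\le C(m+\beta)$. Now apply (3) and Lemma 4.

*Part (b).* Since $S\ge Cr$, we have $\hat\gamma_{k\ell}\ge\frac34\gamma_{k\ell}$ and $\|H\|\le\gamma s/16$. For a large constant $c_1$, put
$$
t_{k\ell}=\min\{\gamma_{k\ell}/2,\ c_1\nu\sqrt{\log n}\},\qquad R=\sum_{k\ne\ell}\sum_{i\in C_k}(e_{i\ell}-t_{k\ell}/2)_+ .
$$
By Lemma 1, the double sum in (5) is at most
$$
s^2\sum_{k\neq\ell} t_{k\ell}G_{k\ell}+2sR\le\frac{s^2}2\sum_{k\neq\ell}\gamma_{k\ell}w_{k\ell}+2sm\max_{k\neq\ell} t_{k\ell}+2sR .
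$$
Combining this with Lemma 1 and (5),
$$
\frac{\gamma s}4(T-3m)\le2sm\max_{k\neq\ell} t_{k\ell}+2sR+\frac{\gamma s}8T+\Psi .
$$
Thus $T\le C(\kappa m+R/\gamma+\beta)$.

It remains to bound $R$. Since $\varsigma_{k\ell}\le C\nu$, the pairs with $t_{k\ell}=c_1\nu\sqrt{\log n}$ contribute nothing, with probability at least $1-1/n$. For the other pairs,
$$
\mathbb E(e_{i\ell}-\gamma_{k\ell}/4)_+\le\frac{4\varsigma_{k\ell}^2}{\gamma_{k\ell}}\exp\Big(-\frac{\gamma_{k\ell}^2}{32\varsigma_{k\ell}^2}\Big)\le\frac{C\gamma}Se^{-2cS}.
$$
There are at most $nr$ terms and $S\ge Cr$. By Markov's inequality, their sum is at most $\gamma ne^{-cS}$ with probability at least $1-e^{-cS}$. If $S\ge C\log n$, a union bound shows that they all vanish with probability at least $1-1/n$. Again (3) and Lemma 4 finish the proof. $\square$

### 4.3 Proof of Theorem 3

Here $\kappa\le2$ and $\beta\le Cn\rho^2$. So the upper bounds follow from Theorem 2(b) and the trivial bound $\|\hat X-X_0\|_1\le n^2$. For the lower bounds we use the Gaussian integrals
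$$
\theta_k(y)=\Big(1+\frac{2\eta}p\Big)^{-p/2}e^{-\frac{\eta\|y-\mu_k\|^2}{1+2\eta/p}},\qquad \langle\theta_k,\theta_\ell\rangle=\Big(1+\frac{4\eta}p\Big)^{-p/2}e^{-\frac{\eta d_{k\ell}^2}{1+4\eta/p}}. \tag{6}
$$
In particular $\gamma\asymp d^2$. Let $n'=n-m$, and let $\chi\in\{\pm1\}^{\mathcal I}$ equal $1$ on $C_1$ and $-1$ on $C_2$. Put $\theta_0=(\theta_1+\theta_2)/2$ and $\theta=(\theta_1-\theta_2)/2$.

**The outliers.** Fix signs $\zeta\in\{\pm1\}^{\mathcal I}$ that sum to zero on each cluster. Take $\sum_i\zeta_iW_i$, set its first coordinate to zero, and normalize it to a unit vector $y$. Place $m/2$ outliers at $y$ and $m/2$ at $-y$.

Let $\psi_\pm=\phi(\pm y)-\theta_0$. By (6), $\langle\psi_\pm,\theta\rangle=0$ and $\langle\psi_+,\psi_-\rangle\to e^{-4\eta}-e^{-2\eta}<0$. Define
$$
b_i^\pm=\langle\xi_i,\psi_\pm\rangle,\qquad b=b^+-b^-,\qquad g_i=\langle\xi_i,\theta\rangle,\qquad A=\tfrac\gamma2\chi\chi^T+\chi g^T+g\chi^T+H .
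$$

**Lemma 5.**

*(i) With probability tending to one, $\|b^\pm\|\le C\sqrt{n/q}$ and $\|A\|\le\gamma n$.*

*(ii) For each fixed $\delta\in(0,1/4]$, at most $(2\delta+o_P(1))n'$ inliers have $|b_i|<c\delta/\sqrt q$.*

*(iii) Changing $o_P(n)$ entries of $\operatorname{sign}(b)$ gives a sign vector $\omega$ that sums to zero on each cluster.*

*(iv) With probability at least $0.99$, $|\chi^Tb^\pm|\le5\|b^\pm\|$ for both signs.*

*(v) If $\rho\to\infty$, then $\|b^++b^-\|_1=o_P(n/\sqrt q)$.*

By (i)–(iii) and Cauchy–Schwarz, with probability tending to one,
$$
\omega^Tb=\|b\|_1-o_P(n/\sqrt q)\ge cn/\sqrt q. \tag{7}
$$

**A competing solution.** For $r=2$, a matrix $X$ is feasible exactly when $V=2X-J$ is the Gram matrix of unit vectors $v_i$ with $\sum_iv_i=0$. We may therefore subtract $\theta_0$ from every feature vector. Let $a_\pm$ be the sum of the $v_o$ over the outliers at $\pm y$. Up to an additive constant, $\langle K,V\rangle$ equals
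$$
\langle A,V_{\mathcal I\mathcal I}\rangle+\Lambda+\|\psi_+\otimes a_++\psi_-\otimes a_-\|^2,\qquad \Lambda=2\sum_\pm\sum_{i\in\mathcal I}b_i^\pm\langle v_i,a_\pm\rangle .
$$
Since $\langle\psi_+,\psi_-\rangle<0$, the last term is largest when $a_+=-a_-$ has length $m/2$.

For $t\in[0,1]$, assign the vector $(\chi_i\sqrt{1-t^2},\,t\omega_i)$ to inlier $i$, and $(0,\pm1)$ to the outliers at $\pm y$. This choice is feasible and maximizes the last term. From now on $V$, $v_i$, $a_\pm$ and $\Lambda$ refer to $\hat X$. Optimality and $\|A\|\le\gamma n$ give
$$
\langle A,V_{\mathcal I\mathcal I}-\chi\chi^T\rangle+\Lambda\ \ge\ mt\,\omega^Tb-2\gamma n^2t^2 . \tag{8}
$$
Note that $mn/\sqrt q=\gamma n^2\rho$.

*Part (a).* We first show that the first term in (8) is nonpositive, using the standard diagonal certificate (compare [1]). Let $D$ be diagonal with $D_{ii}=\chi_i(A\chi)_i$. The variable
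$$
D_{ii}-\gamma n'/2=g^T\chi+n'\chi_ig_i+\chi_i(H\chi)_i
$$
is sub-gaussian with parameter $Cn\nu\sqrt{\gamma+1/s}=Cn\gamma/\sqrt S$. So $\min_iD_{ii}\ge\gamma n'/4\ge\|H\|$ with probability tending to one. Now $(D-A)\chi=0$, and $x^TAx=x^THx$ for $x\perp\chi$. Thus $D\succeq A$, and $\langle A,V_{\mathcal I\mathcal I}\rangle\le\operatorname{tr}D=\chi^TA\chi$.

Let $\bar v=\sum_{i\in\mathcal I}\chi_iv_i/n'$ and $\tau=1-\|\bar v\|^2$. Then $\sum_{i\in\mathcal I}\|v_i-\chi_i\bar v\|^2=n'\tau$. By Lemma 5(i) and (iv),
$$
\Lambda\le m\sum_\pm\big(|\chi^Tb^\pm|+\|b^\pm\|\sqrt{n'\tau}\big)\le C\gamma n^2\rho\,(n^{-1/2}+\sqrt\tau).
$$
Insert this and (7) in (8), with $t$ a small multiple of $\min(1,\rho)$. We obtain $\tau+1/n\ge c\min(1,\rho^2)$.

The inlier block contributes $n'^2\tau/2$ to $\|\hat X-X_0\|_1$. Also, exchanging the labels of all outliers moves $X_0$ by $4ms$ in $\ell_1$, so $\|\hat X-X_0\|_1\ge2ms$ for some choice of $X_0$. For that choice the error is at least $cn^2(\tau+m/n)$. Since $m\ge2$, this proves (a).

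*Part (b).* Let $\rho\to\infty$ and $\bar a=(a_+-a_-)/m$, so that $\|\bar a\|\le1$. By Lemma 5(v),
$$
\Lambda=m\sum_{i\in\mathcal I}b_i\langle v_i,\bar a\rangle+o_P(mn/\sqrt q).
$$
Take $t=1$ in (8). Its first and last terms are $O(\gamma n^2)=o(mn/\sqrt q)$. So (7) gives
$$
\sum_{i\in\mathcal I}|b_i|\big(1-\operatorname{sign}(b_i)\langle v_i,\bar a\rangle\big)=o_P(n/\sqrt q).
$$
Every summand is nonnegative. Lemma 5(ii) with $\delta$ arbitrarily small, together with (iii), yields $\sum_{i\in\mathcal I}\omega_i\langle v_i,\bar a\rangle=n'-o_P(n)$. In particular $\|\bar a\|\to1$ in probability.

Extend $\omega$ by $\pm1$ on the outliers at $\pm y$. These add $m\|\bar a\|^2$ to the last sum, so $\omega^TV\omega=n^2-o_P(n^2)$. Equivalently, $\|\hat X-(J+\omega\omega^T)/2\|_1=o_P(n^2)$. By Lemma 4 the output agrees with $\omega$ at all but $o_P(n)$ points, and $\omega$ cuts each cluster in half.

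*Part (c).* The Gram matrix of the vectors $\phi_i-\theta_0$, $i\in\mathcal I$, is $A+\operatorname{diag}(\|\xi_i\|^2)$. By Lemma 5(i), its norm is at most $\gamma n+4=o(m)$. Hence $\lambda_2(K_{\mathcal I\mathcal I})=o(m)$ and $\big\|K_{\mathcal I\mathcal I}-\|\theta_0\|^2J\big\|=o(n)$.

Now place all the outliers at a single point. As that point moves to infinity, $K\to K_{\mathcal I\mathcal I}\oplus J$. For a sufficiently distant point, the two leading eigenvectors of $K$ are therefore within $o(1)$ of $[\mathbf 1_{\mathcal I}/\sqrt{n'},\ \mathbf 1_{\mathcal O}/\sqrt m]$, in Frobenius norm and up to rotation. The same then holds for the matrix of fitted $k$-means centroids.

So some outlier has its centroid within $1/(2\sqrt m)$ of $(0,1/\sqrt m)$. All but $o(n)$ inliers have theirs within $1/(2\sqrt{n'})$ of $(1/\sqrt{n'},0)$. These two balls are disjoint and there are only two centroids, so those inliers all receive the same label. $\square$

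### 4.4 Proof of Theorem 4

The number $d_*$ solves $pd_*^4/(d_*^2+2/s)=8\log n$ and tends to zero. By (6), $\gamma_{k\ell}\asymp\min(1,d_{k\ell}^2)$. Hence $S\ge c\log n$ and $r/S\to0$.

**Lemma 6.** *There is $\delta=\delta(\alpha)\in(0,1/2)$ such that, with probability tending to one, for all $k\ne\ell$,*
$$
\max_{i\in C_k}e_{i\ell}\le(1-\delta)\gamma_{k\ell},\qquad \sum_{i\in C_k}e_{i\ell}^2\le C\gamma_{k\ell}\,\gamma s/S .
$$

We use a primal form of the rank-one multiplier in [4]. With $t=(1-\delta)\gamma_{k\ell}$, the inequality $(t-e_{i\ell})(t-e_{jk})\ge0$ gives $e_{i\ell}+e_{jk}\le t+e_{i\ell}e_{jk}/t$. The $e_{i\ell}$ sum to zero on $C_k$ and $X\succeq0$, so
$$
\sum_{i\in C_k,\,j\in C_\ell}e_{i\ell}e_{jk}X_{ij}\le\Big(T_k\sum_{i\in C_k}e_{i\ell}^2\Big)^{1/2}\Big(T_\ell\sum_{j\in C_\ell}e_{jk}^2\Big)^{1/2}.
$$
Since $m=0$, we have $w_{k\ell}=G_{k\ell}$, $s\sum_{k\ne\ell}G_{k\ell}=T$ and $\Psi=0$. Also $\sum_{k\neq\ell}\sqrt{T_kT_\ell}\le rT$. Lemma 1, (5) and Lemma 3(iii) now give
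$$
(\delta-o(1))\gamma sT\le C(r/S)\gamma sT+2\|H\|T=o(\gamma s)\,T .
$$
Thus $T=0$ for every solution, and $\hat X=X_0$ by (3). $\square$

## 5 Conclusion

The kernel SDP of Yan and Sarkar is considerably more robust than was known. For two Gaussian clusters its breakdown point has order $n\min\{1,\gamma\sqrt{\min(n,p)}\}$, whereas kernel SVD fails beyond order $1+n\gamma$. The upper bound applies to any bounded positive semidefinite kernel with sub-gaussian features. We do not know whether its dependence on a growing $r$, or the factor $\kappa$, is optimal.

## Appendix

### A Sub-gaussian variables

We call $Z$ *$\varsigma$-sub-gaussian* if $\mathbb Ee^{tZ}\le e^{\varsigma^2t^2/2}$ for all real $t$. We use the following standard facts (see [16]).

- **(F1)** $\mathbb P(Z>x)\le e^{-x^2/(2\varsigma^2)}$ for $x\ge0$.
- **(F2)** Parameters add under arbitrary sums. Their squares add under independent sums.
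- **(F3)** $\mathbb Ee^{Z^2/(4\varsigma^2)}\le\sqrt2$. Hence the squares of $j$ independent such variables sum to at most $6\varsigma^2j$ with probability at least $1-e^{-j}$.
- **(F4)** A centered $Z$ with $\|Z\|_{L_j}\le\varsigma\sqrt j$ for all even $j$ is $C\varsigma$-sub-gaussian.

### B Proof of Lemma 1

We first check that $\bar X$ is feasible. It is positive semidefinite with row sums $N$, and it agrees with $X$ on $\mathcal O\times\mathcal O$. On $C_k\times C_k$ its diagonal entries are $G_{kk}+T_k/s=1$, and its other entries are $(sG_{kk}-1)/(s-1)\ge0$. All remaining entries are averages of entries of $X$, and they equal $G_{k\ell}$ on $C_k\times C_\ell$.

Choose symmetric weights that maximize $\sum_{k\neq\ell} w_{k\ell}$ subject to
$$
0\le w_{k\ell}\le G_{k\ell},\qquad w_k:=\sum_{\ell\ne k}w_{k\ell}\le1-G_{kk}.
$$
Call $k$ saturated if $w_k=1-G_{kk}$. If $w_{k\ell}<G_{k\ell}$, then by maximality $k$ or $\ell$ is saturated. For saturated $k$, the row sums of $X$ give
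$$
\sum_{\ell\ne k}(G_{k\ell}-w_{k\ell})=\sum_\ell G_{k\ell}-1\le\frac Ns-1=\frac m{rs}.
$$
Summing over saturated $k$ and counting both orders of each pair proves the first inequality.

Now put
$$
\Delta=\sum_{k<\ell}w_{k\ell}(\mathbf 1_k-\mathbf 1_\ell)(\mathbf 1_k-\mathbf 1_\ell)^T-\sum_k\frac{sw_k}{s-1}Q_k .
$$
This matrix has zero diagonal and zero row sums. Its off-diagonal entries are $sw_k/(s-1)$ within $C_k$, $-w_{k\ell}$ on $C_k\times C_\ell$, and zero elsewhere. So $\bar X+\Delta\ge0$. Since $sw_k\le T_k$, we also have $\bar X+\Delta\succeq0$.

Thus $\bar X+\Delta$ is feasible, and the optimality of $X$ gives
$$
\langle K,X-\bar X\rangle\ge\langle K,\Delta\rangle=s^2\sum_{k\ne\ell}w_{k\ell}(B_{kk}-B_{k\ell})=s^2\sum_{k\ne\ell}w_{k\ell}\hat\gamma_{k\ell}.\qquad\square
$$

### C Proof of Lemma 2

*The outlier terms.* With sums over $i\in\mathcal I$ and $o\in\mathcal O$, let
$$
\Psi_1=\sum_{i,o}\langle\xi_i-\bar\xi_{z_i},\phi_o\rangle X_{io},\qquad \Psi_2=\sum_{i,o}u_iX_{io}.
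$$
The coefficients are bounded, since $\|\xi_i\|\le2$. So $|\Psi_1|+|\Psi_2|\le CmN\le Cms$.

Write $X_{ij}=\langle v_i,v_j\rangle$. For an inlier $i$, let $\tilde v_i$ be $v_i$ minus its cluster average, so that $\sum_i\|\tilde v_i\|^2=T$. Then
$$
\Psi_1=\Big\langle\sum_i\xi_i\otimes\tilde v_i,\ \sum_o\phi_o\otimes v_o\Big\rangle,\qquad \Psi_2=\Big\langle\sum_iu_i\tilde v_i,\ \sum_ov_o\Big\rangle .
$$
The Gram matrix of the $\xi_i$ has norm at most $4+\|H\|$. So the two left factors have squared norms at most $(4+\|H\|)T$ and $\|u\|^2T$. Both right factors have squared norm at most $\sum_{o,o'}X_{oo'}\le m\min(m,N)$. Therefore $2|\Psi_1|+2|\Psi_2|\le\Psi$.

*Proof of (4).* The matrix $X-\bar X$ vanishes on $\mathcal O\times\mathcal O$, and its inlier–outlier entries contribute $2\Psi_1$. On $\mathcal I\times\mathcal I$ it has zero diagonal and zero sum on each block, so there we may replace $K_{ij}$ by $K_{ij}-\mathbb EK_{ij}$. On that set, both $X$ and $\bar X$ are at $\ell_1$ distance $sT+s^2\sum_{k\ne\ell}G_{k\ell}\le s(2T+m)$ from $X_0$. This gives (4).

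*Proof of (5).* Since $X-\bar X$ has zero diagonal, we may subtract $\|\xi_i\|^2$ from $K_{ii}$ for each inlier. Call the result $K^\circ$. Then $QK^\circ Q=QHQ$, with $H$ padded by zeros. We have
$$
X-\bar X=QX(I-Q)+(I-Q)XQ+QXQ-\sum_k\frac{T_k}{s-1}Q_k .
$$
The last two matrices are positive semidefinite, have trace $T$, and are supported on the range of $Q$. Together they contribute at most $2\|H\|T$.

The first two contribute $2\langle QK^\circ(I-Q),X\rangle$. The outlier rows of $QK^\circ(I-Q)$ vanish. In an inlier row $i$, the entry is $u_{i\ell}$ at $j\in C_\ell$ and $\langle\xi_i-\bar\xi_{z_i},\phi_o\rangle$ at $o\in\mathcal O$. Subtracting $u_i$ from all of row $i$ changes the inner product by $N\sum_iu_i=0$. So these two terms contribute
$$
2\sum_{k\ne\ell}\ \sum_{i\in C_k,\,j\in C_\ell}e_{i\ell}X_{ij}+2\Psi_1-2\Psi_2 ,
$$
and (5) follows from the symmetry of $X$. $\square$

### D Proof of Lemma 3

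(i) Given $\xi_i$, the variable $s^{-1}\sum_{j\in C_\ell}H_{ij}$ is $(2\nu/\sqrt s)$-sub-gaussian for every $\ell$. The variable $\langle\xi_i,\theta_\ell-\theta_k\rangle$ is $\nu\sqrt{2\gamma_{k\ell}}$-sub-gaussian. Apply (F2), noting that subtracting a cluster average at most doubles the parameter.

(ii) We use decoupling, as in [16, Section 5.5]. Let $H'$ be the submatrix and $\mathcal J$ its index set. Fix $E\subset\mathcal J$, and unit vectors $x,x'$ supported on $E$ and $\mathcal J\setminus E$. Given the points outside $E$, the variable $x^TH'x'$ is sub-gaussian with parameter $\nu\|\sum_ix_i'\xi_i\|$, which is at most $\nu\sqrt{4+\|H'\|}$. It exceeds $3\sqrt j$ times its parameter with probability at most $e^{-9j/2}$.

Take a union bound over the $2^j$ sets $E$ and, for each, over at most $9^j$ pairs from $1/4$-nets. With probability at least $1-e^{-j}$, every block $H'_{E,\mathcal J\setminus E}$ then has norm at most $6\nu\sqrt{j(4+\|H'\|)}$.

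Since $H'$ has zero diagonal, $x^TH'x=4\,\mathbb E_E\,x_E^TH'x_{\mathcal J\setminus E}$ for every $x$, where $E$ is a uniformly random subset. Hence $\|H'\|\le24\nu\sqrt{j(4+\|H'\|)}$, which gives (ii).

(iii) The definition of $S$ gives $\nu^2\le\gamma/S$ and $\nu^2\le\gamma^2s/S$. Since $n\le2rs$, both bounds on $\|H\|$ follow from (ii).

Centering does not increase norms, so $\|u\|^2\le2\sum_i\langle\xi_i,\theta_{z_i}\rangle^2+2\sum_ih_i^2$, where $h_i=s^{-1}\sum_{j\in C_{z_i}}H_{ij}$. By (F3), the first sum is at most $6n\nu^2$ with probability at least $1-e^{-s}$. By (F3) and Jensen's inequality,
$$
\mathbb E\exp\Big(\frac s{16\nu^2}\cdot\frac1{rs}\sum_ih_i^2\Big)\le\sqrt2 .
$$
So the second sum is at most $16n\nu^2$ with probability at least $1-\sqrt2e^{-s}$.

Finally, $|\langle\bar\xi_k,\theta_k-\theta_\ell\rangle|\le3\nu\sqrt{r\gamma_{k\ell}}\le3\gamma_{k\ell}\sqrt{r/S}$ for all pairs, except with probability $2r^2e^{-2rs}\le2e^{-s}$. Expanding $\phi_i=\theta_{z_i}+\xi_i$ gives
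$$
\big|\hat\gamma_{k\ell}-\gamma_{k\ell}-\langle\bar\xi_k-\bar\xi_\ell,\theta_k-\theta_\ell\rangle\big|\le4\|H\|/s,
$$
which completes the proof. $\square$

### E Proof of Lemma 4

The argument follows [17]. Let $\hat U$ and $U_*$ contain the $r$ leading eigenvectors of $X$ and $X_*$. The Davis–Kahan theorem [18, Theorem 2] gives an orthogonal $O$ with
$$
\|\hat U-U_*O\|_F\le\frac{2^{3/2}\|X-X_*\|_F}{\lambda_r(X_*)-\lambda_{r+1}(X_*)}\le\frac{\sqrt{8\|X-X_*\|_1}}{N}.
$$
Since $U_*O$ has $r$ distinct rows, the matrix of fitted centroids is within twice this distance of $U_*O$.

Call a point good if its centroid is at distance less than $1/\sqrt{2N}$ from its row of $U_*O$. The number $M$ of other points is at most $64\|X-X_*\|_1/N$. Distinct rows of $U_*O$ are $2/\sqrt{2N}$ apart, so good points in different classes have different labels.

Suppose that $j$ classes contain no good point. Then $jN\le M$. There are only $r$ labels, so at most $j$ classes use more than one label on their good points. After relabeling, there are at most $M+jN\le2M$ errors. $\square$

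### F Proof of Lemma 5

(i) By Lemma 3, $\|b^\pm\|^2\le4(4+\|H\|)\le Cn/q$ and $\|H\|=o(\gamma n)$. By (F3), $\|g\|\le C\nu\sqrt{\gamma n}\le C\gamma\sqrt{n/S}$. Hence $\|A\|\le(1/2+o(1))\gamma n$.

(ii) and (iii). Let $x_i=\langle Y_i,y\rangle$. Since $\theta_k(y)=\theta_k(-y)$,
$$
b_i=2e^{-\eta(1+\|Y_i\|^2)}\sinh(2\eta x_i).
$$
So $b_i$ has the sign of $x_i$. Moreover $|b_i|\ge c|x_i|$ whenever $\|Y_i\|\le2$, which holds for all but $o_P(n)$ inliers.

Let $W$ be the $n'\times(p-1)$ noise matrix without its first column. Put $h=W^T\zeta/\sqrt{n'}$, so that $y=(0,h/\|h\|)$. The matrix $(I-\zeta\zeta^T/n')W$ is independent of $h$. Introducing an independent $Z_0\sim\mathcal N(0,1)$, we can therefore write
$$
\sqrt p\,x_i=L\zeta_i+Z_i,\qquad L=(\|h\|-Z_0)/\sqrt{n'},
$$
where the $Z_i$, $i\in\mathcal I$, are i.i.d. $\mathcal N(0,1)$. With probability tending to one, $\frac12\sqrt{p/n}\le L\le2\sqrt{p/n}$.

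Apply the Glivenko–Cantelli theorem to the $Z_i$ in each of the four groups determined by $(\chi_i,\zeta_i)$. It is uniform over intervals, so the randomness of $L$ causes no difficulty. By the symmetry of the normal law, the fraction of positive $x_i$ in each cluster is $1/2+o_P(1)$. This proves (iii).

Likewise, the fraction of inliers with $|x_i|\le\delta/\sqrt q$ is within $o_P(1)$ of the normal measure of the interval $L\pm\delta\sqrt{p/q}$. If $p\le n$, this measure is at most $\delta$. If $p>n$, put $t=\frac14\sqrt{p/n}$. The interval has length $8\delta t$ and lies to the right of $t$, so its measure is at most $8\delta te^{-t^2/2}/\sqrt{2\pi}\le2\delta$. This proves (ii).

(iv) Match each $i\in C_1$ with some $i'\in C_2$ having $\zeta_{i'}=\zeta_i$. Let $F$ flip the first coordinate. Replacing $(Y_i,Y_{i'})$ by $(FY_{i'},FY_i)$ preserves the joint law and leaves $y$ unchanged. It exchanges $b_i^\pm$ and $b_{i'}^\pm$, because $b_i^\pm=\psi_\pm(Y_i)-\langle\theta_0,\psi_\pm\rangle$ and $\psi_\pm\circ F=\psi_\pm$.

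Hence the terms of $\chi^Tb^\pm=\sum_{i\in C_1}(b_i^\pm-b_{i'}^\pm)$ may be given independent random signs, with $\|b^\pm\|$ unchanged. Their squares sum to at most $2\|b^\pm\|^2$. By Hoeffding's inequality, (iv) fails with probability at most $4e^{-25/4}<0.01$.

(v) If $\rho\to\infty$, then $d^2\asymp\gamma=o(q^{-1/2})$. We have
$$
\tfrac12(b_i^++b_i^-)=e^{-\eta(1+\|Y_i\|^2)}\cosh(2\eta x_i)-\theta_0(Y_i)-\big(\theta_0(y)-\|\theta_0\|^2\big).
$$
Here $x_i=O_P(q^{-1/2})$, and (6) gives
$$
\theta_0(Y_i)=e^{-\eta(1+\|Y_i\|^2)}+O_P(1/p+d^2),\qquad \theta_0(y)-\|\theta_0\|^2=O(1/p+d^2).
$$
So for each fixed $\delta>0$, $\max_i\mathbb P(|b_i^++b_i^-|>\delta/\sqrt q)\to0$. Only $o_P(n)$ indices therefore exceed this level. By (i) and Cauchy–Schwarz, they contribute $o_P(n/\sqrt q)$ to the $\ell_1$ norm. The others contribute at most $\delta n/\sqrt q$, and $\delta$ is arbitrary. $\square$

### G Proof of Lemma 6

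For $i\in C_k$, the variable $e_{i\ell}$ is obtained by subtracting the cluster average from
$$
f_i=\langle\xi_i,\theta_\ell-\theta_k\rangle+\frac1s\Big(\sum_{j\in C_\ell}H_{ij}-\sum_{j\in C_k}H_{ij}\Big).
$$
Apply (F3) to the first term, and Lemma 3(ii) on $C_k\cup C_\ell$ to the second. Since $\nu^2\le\gamma$,
$$
\sum_{i\in C_k}e_{i\ell}^2\le C(s\nu^2\gamma_{k\ell}+\nu^2+s\nu^4)\le Cs\nu^2(\gamma_{k\ell}+1/s)\le C\gamma_{k\ell}\gamma s/S
$$
for all pairs, except with probability $2r^2e^{-s}$. This is the second claim.

For the first claim, choose $\delta\in(0,1/2)$ with $(1-2\delta)^2(1+\alpha)>1$. If $d_{k\ell}^2\ge c_2d_*^2$ for a large constant $c_2$, then Lemma 3(i) gives $\mathbb P(e_{i\ell}>\gamma_{k\ell}/2)\le n^{-2}$.

For any other pair, write $\mu=\mu_\ell-\mu_k$, $d=\|\mu\|$, $\varepsilon_i=W_i/\sqrt p$ and $\lambda=2\eta e^{-2\eta}$. Then $8\log n/p\le d^2=o(1)$, and (6) gives $\gamma_{k\ell}=(1+o(1))\lambda d^2/2$. The estimates below hold simultaneously for all such pairs and all $i\in C_k$, with probability tending to one.

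*The first term of $f_i$.* We have $\|\varepsilon_i\|^2=1+o(1)$ and $|\langle\varepsilon_i,\mu\rangle|\le3d\sqrt{\log n/p}\le2d^2$. So (6) gives
$$
\langle\xi_i,\theta_\ell-\theta_k\rangle=\theta_\ell(Y_i)-\theta_k(Y_i)+\gamma_{k\ell}=\lambda\langle\varepsilon_i,\mu\rangle+o(d^2).
$$

*The second term.* For $j\in C_k\cup C_\ell$ with $j\ne i$, let $d_j\in\{0,d\}$ be the distance between the centers of $i$ and $j$. Put $\tau_{ij}=\|Y_i-Y_j\|^2-2-d_j^2$. Taylor's theorem gives
$$
K_{ij}=e^{-\eta(2+d_j^2)}(1-\eta\tau_{ij})+E_{ij},\qquad |E_{ij}|\le\eta^2\tau_{ij}^2/2 .
$$
Now $H_{ij}$ is obtained by centering $K_{ij}$ in each of its two arguments. Writing $\tilde E_{ij}$ for the doubly centered remainder,
$$
H_{ij}=\lambda e^{-\eta d_j^2}\langle\varepsilon_i,\varepsilon_j\rangle+\tilde E_{ij}.
$$
Let $a=2\lceil\log n\rceil\le p$. Gaussian and chi-square moments give $\|\tau_{ij}\|_{L_{2a}}\le C\sqrt{a/p}$, so $\|\tilde E_{ij}\|_{L_a}\le Ca/p$.

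Given $Y_i$, the $\tilde E_{ij}$ are independent and centered. By symmetrization and Khintchine's inequality, their sum over either cluster, divided by $s$, has $L_a$ norm at most $C\sqrt{a/s}\,(a/p)=o(d^2)$. By Markov's inequality, it is $o(d^2)$ except with probability $e^{-a}\le n^{-2}$.

*Conclusion.* The cluster average of $f_i$ is $o(d^2)$ by Lemma 3(iii). Therefore
$$
e_{i\ell}=\lambda\langle\varepsilon_i,\mu+h\rangle+o(d^2),\qquad h=\frac1s\Big(e^{-\eta d^2}\sum_{j\in C_\ell}\varepsilon_j-\sum_{j\in C_k\setminus\{i\}}\varepsilon_j\Big).
$$
The vector $h$ is centered Gaussian, is independent of $\varepsilon_i$, and has covariance at most $2I/(sp)$. Since $p/\log n\to\infty$, we have $\|\mu+h\|^2\le(1+o(1))(d^2+2/s)$ except with probability $O(n^{-2})$. On that event,
$$
\mathbb P\Big(\langle\varepsilon_i,\mu+h\rangle>(1-2\delta)\frac{d^2}2\ \Big|\ h\Big)\le\exp\Big(-\frac{(1-2\delta)^2pd^4}{(8+o(1))(d^2+2/s)}\Big)\le n^{-(1-2\delta)^2(1+\alpha)+o(1)} .
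$$
A union bound over the at most $nr$ pairs $(i,\ell)$ completes the proof. $\square$
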